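\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic,algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\mathrm{im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oc}{\overline{c}}
\newcommand{\oA}{\overline{A}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Polynomial Randomized Pivot Rule for the Simplex Algorithm on Polytopes with a Relative Feasibility Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Polynomial Pivot Rule with a Relative Tolerance}
\institute{}
\maketitle

\begin{abstract}
Implementations of the simplex algorithm deal with degeneracy by letting variables fall slightly below their bounds. We prove that a small \emph{relative} allowance of this kind is enough for a polynomial pivot rule.

Consider a linear program in standard equality form with $n$ variables and a bounded feasible region. Allow each variable to violate its bound by $\eps_0$, or by $\eps\le 1/(2n)$ times the largest value it has taken so far, whichever is greater. We give a randomized pivot rule that starts from any feasible basis, only enters variables of negative reduced cost, and reaches a basis that is optimal for bounds shifted within this allowance. The expected number of pivots is polynomial in $n$, $1/\eps$ and $\log(R/\eps_0)$, where $R$ bounds the coordinates of the $\eps_0$-feasible points. For rational data and inverse-polynomial $\eps$, this is polynomial in the input size, even if $\eps_0$ is exponentially small.

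The rule knows neither an optimal solution nor an improving feasible direction, and it adds $O(n)$ operations on real numbers to each pivot. The case of zero tolerance remains open.
\end{abstract}

\section{Introduction}

Whether the simplex algorithm~\cite{dantzig} has a polynomial pivot rule is one of the oldest questions about linear programs (LPs). Starting with~\cite{kleeminty}, the classical rules were shown to be superpolynomial in the worst case. Smoothed analysis~\cite{st} gives polynomial bounds, but only after noise is added to the whole constraint matrix.

Part of the difficulty comes from \emph{degeneracy}: many bases can describe the same vertex, and the algorithm can stall among them. Kukharenko and Sanit\`a~\cite{ks} proved that stalling is avoidable if an improving feasible direction is supplied as a guide. Taking an optimal solution as the guide and building on~\cite{km}, they bounded the total number of pivots by a polynomial in the number of variables and in the ratio between the largest and the smallest positive coordinate of a vertex. This was developed further in~\cite{bks}, and Sanit\`a~\cite{sanita} obtained polynomial pivot sequences on all $0/1$-polytopes. Two limitations remain for general LPs. The ratio above can be exponential, because vertices can be \emph{nearly} degenerate. Moreover, the guide has to come from another LP algorithm, so the problem is solved before pivoting starts. The authors of~\cite{ks} point out the second limitation, and they ask what can be achieved by perturbing the right-hand side.

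Solvers treat degeneracy and near-degeneracy together, through a \emph{feasibility tolerance}. The ratio test of Harris~\cite{harris} and the EXPAND procedure~\cite{expand} let variables become slightly negative, which amounts to shifting their bounds during the run. These procedures have no polynomial guarantee, and EXPAND can even cycle~\cite{hallmckinnon}.

Two earlier analyses of perturbed bounds are the closest to ours. Kelner and Spielman~\cite{kelner} gave a polynomial algorithm made of shadow-vertex walks. It works on an auxiliary problem, and it restarts with a new perturbation and new objectives whenever a walk fails. Bach, Black, Huiberts and Kafer~\cite{book} analyzed a two-phase shadow-vertex method whose bounds are perturbed once, within the tolerance. Their method passes through the optimum of a random objective, and its pivot bound is polynomial in the ratio between the mean width of the feasible region and the tolerance. That ratio can be exponential in the input size. Neither result gives one improving sequence of pivots from a prescribed basis.

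We obtain such a sequence, of polynomial length and without a guide. For $\ell\le 0$, let LP$(\ell)$ denote the problem $\min\{c^Tx: Ax=b,\ x\ge \ell\}$. The algorithm holds a basis $B$ and a point $x$. Initially these are a feasible basis of LP$(0)$ and its basic solution. A \emph{shifted simplex pivot} chooses some $\ell\le0$ for which $x$ is the basic feasible solution of LP$(\ell)$ with basis $B$, and performs an ordinary simplex pivot of LP$(\ell)$. Thus the entering variable has negative reduced cost for the true objective, and $x$ moves only by pivoting. The pivot \emph{respects the tolerances} $(\eps,\eps_0)$ if, for every $j$,
\[
\ell_j\ \ge\ -\max\{\eps_0,\ \eps\cdot(\text{largest value of $x_j$ so far})\}.
\]
The relative term does not depend on the unit in which $x_j$ is measured. It has the form of the rounding error made when $x_j$ is updated in floating-point arithmetic. Our main result is proved in Section~\ref{sec:rule}.

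\begin{theorem}\label{th:main}
Consider an LP $\min\{c^Tx: Ax=b,\ x\ge0\}$ with $A\in\R^{m\times n}$ of rank $m$ and a bounded feasible region. Let $0<\eps\le 1/(2n)$ and $\eps_0>0$. Let $R\ge\eps_0$ bound the coordinates of all points with $Ax=b$ and $x\ge-\eps_0$, and put $L:=1+\log_2(R/\eps_0)$.

There is a randomized pivot rule that, from any feasible basis, performs only shifted simplex pivots respecting $(\eps,\eps_0)$, and reaches a basis with non-negative reduced costs after
\[
O\Big(\Big(n^8L+\frac{n^6L^2}{\sqrt{\eps}}\Big)\log^3\frac{nL}{\eps}\Big)
\]
pivots in expectation.

Its only parameters are $\eps$ and $\eps_0$. It reads only the current point, the reduced costs and the entering column. It stores $O(n)$ numbers and adds $O(n)$ operations to each pivot.
\end{theorem}

We work in exact real arithmetic, where drawing a uniform random number and evaluating a power or a logarithm count as single operations. The bound does not depend on $c$, and it depends on $A$ and $b$ only through $n$ and $\log R$. For rational data, $L$ is polynomial in the input size even if $\eps_0$ is exponentially small. There is no optimality tolerance: the final basis is exactly dual feasible.

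Section~\ref{sec:general} derives consequences for the unshifted LP. One run yields a point that is feasible up to $\eps_0$ and whose optimality gap is at most $2n\eps$ times the initial one. For integral data, polynomially many runs, with a standard rounding step between them, therefore find an optimal vertex. For integral $A$ and $b$ we also obtain a rule that makes only exact simplex pivots. It needs no guide, and its dependence on the data is essentially the square root of that in~\cite{ks}.

The tolerance is a real restriction. The bases visited in Theorem~\ref{th:main}, including the last one, may be infeasible for LP$(0)$. So the theorem does not give a polynomial rule for the exact simplex algorithm, and it does not prove the polynomial Hirsch conjecture. It does show that any obstruction to such a rule on polytopes disappears once inverse-polynomial relative shifts of the bounds are allowed during the run.

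\section{Re-perturbation pivot rule}\label{sec:rule}

We first analyze a rule for a fixed tolerance. Theorem~\ref{th:main} then follows by running this rule in phases.

\subsection{Preliminaries}

We consider
\begin{equation}\label{eq:LP}
\min\{c^Tx : Ax=b,\ x\ge 0\},
\end{equation}
where $A\in\R^{m\times n}$ has rank $m$ and $1\le m<n$. Throughout, \eqref{eq:LP} has an optimal solution, of value $\OPT$. Inequalities between a vector and a number are meant coordinatewise. We write $B+f$ for $B\cup\{f\}$ and $B-g$ for $B\setminus\{g\}$.

For a basis $B$, let $N:=[n]\setminus B$, $\oA(B):=A_B^{-1}A$ and $\oc(B):=c-\oA(B)^Tc_B$. The rows of $\oA(B)$ are indexed by $B$, and the vector $\oc(B)\in\R^n$ of reduced costs vanishes on $B$. We omit the argument $B$ when it is clear. For $f\in N$, the direction $z=z(B,f)$ has $z_f=1$, $z_i=-\oA_{if}$ for $i\in B$, and zeros elsewhere. Since $Az=0$,
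\begin{equation}\label{eq:orth}
s^Tz=\tau\,\oc_f\qquad\text{for all } \tau\in\R \text{ and } s\in\tau c+\im(A^T).
\end{equation}
If $\oc_f<0$, then $z$ has a negative entry, because \eqref{eq:LP} has an optimal solution.

For a parameter $K\ge1$, let $\mathcal D$ be the distribution on $(-1,0)$ that gives mass $r^K$ to $(-1,-1+r]$. Its density is at most $K$. For $v>-1$ and $V\in(0,1)$, put
\[
\varphi(v,V):=-1+(1+\min\{v,0\})\,V^{1/K}.
\]
If $V$ is uniform, then $\varphi(v,V)$ is a sample from $\mathcal D$ conditioned on being at most $v$. Since $V^{1/K}\le 1-(1-V)/K$,
\begin{equation}\label{eq:room}
v-\varphi(v,V)\ \ge\ (1+\min\{v,0\})\,\frac{1-V}{K}.
\end{equation}

\subsection{A geometric intuition}

Fix random vectors $\ell,k\in(-1,0)^n$, and follow the minimizer of $(\tau c-k)^Tx$ over $\{x: Ax=b,\ x\ge\ell\}$ as $\tau$ grows. This is the parametric rule of Gass and Saaty~\cite{gs} on a perturbed polyhedron. As observed in~\cite{kelner}, a random bound that is not tight usually leaves some room, so a typical step is not short. A prescribed starting basis is not typical, however. It may lie deep inside a cluster of nearly coinciding vertices.

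We therefore redraw every bound that is not tight before each pivot, conditioned on its not being violated. Now every step has fresh room. The danger is that variables creep towards $-1$ until no room is left.

Our main observation is that this does not happen. Redrawing preserves the distribution of a polyhedron that was perturbed only once, and a parametric pivot is injective. It follows that an event after $t$ pivots, from any start, is at most $(t+1)^n$ times more likely than its occurrence somewhere in such a polyhedron. The factor is exponential, but a sample from $\mathcal D$ is exponentially unlikely to be near $-1$ when $K$ is large. Alternating a measure-preserving motion with resampling is a familiar idea in Monte Carlo methods, for instance in the zig-zag process~\cite{zigzag}.

Once room is guaranteed, an average pivot either increases $\tau$ by a noticeable factor or improves the objective noticeably on the scale $1/\tau$. We bound the total of each kind of progress.

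\subsection{The rule for a fixed tolerance}

Algorithm~\ref{alg:fixed} uses the tolerance $1$ for every variable. Other tolerances are obtained by scaling the variables.

\begin{algorithm}[h]
\caption{Re-perturbation pivot rule with unit tolerance.}\label{alg:fixed}
\begin{algorithmic}[1]
\REQUIRE A feasible basis $B$ of \eqref{eq:LP} and a parameter $K$.
\STATE Let $x$ be the basic solution of $B$, and let $s:=0\in\R^n$.
\WHILE{$\oc$ has a negative entry}
\STATE Draw $V_1,\dots,V_n$ independently and uniformly from $(0,1)$.
\STATE Set $\ell_j:=\varphi(x_j,V_j)$ for $j\in B$, and $k_j:=\varphi(s_j,V_j)$ for $j\in N$.
\STATE Let $f$ attain $\alpha:=\min\{(s_j-k_j)/|\oc_j| : \oc_j<0\}$. Set $s:=s+\alpha\oc$ and $z:=z(B,f)$.
\STATE Let $g$ attain $\theta:=\min\{(x_j-\ell_j)/|z_j| : z_j<0\}$. Set $x:=x+\theta z$ and $B:=B+f-g$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Ties are broken by smallest index. Let $\tau$ be the sum of the steps $\alpha$ taken so far. By induction, all steps are positive and
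\begin{equation}\label{eq:inv}
Ax=b,\quad s\in\tau c+\im(A^T),\quad x>-1,\quad s>-1,\quad x_N\le0,\quad s_B\le0.
\end{equation}
With $\ell_N:=x_N$, each iteration is a shifted simplex pivot with $-1\le\ell\le0$.

\begin{theorem}\label{th:fixed}
Assume that \eqref{eq:LP} has an optimal solution. Let $X\ge\max\{n,3\}$ and $K:=20n\ln X$. From any feasible basis, the expected number of pivots until Algorithm~\ref{alg:fixed} stops or first reaches a point with $\|x\|_1>X$ is
\[
O\big(n^7\ln^3X+n^{7/2}\sqrt X\,\ln^{3/2}X\big).
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{th:fixed}}

The run starts from $B_1$, $x^0$ and $s^0=0$. Pivot $t$ enters $f_t$, removes $g_t$, has steps $\alpha_t$ and $\theta_t$, and produces $B_{t+1}$, $x^t$ and $s^t$. Put
\[
\tau_t:=\alpha_1+\dots+\alpha_t,\qquad \gamma_t:=|\oc_{f_t}(B_t)|,\qquad \rho_t:=\theta_t\gamma_t=c^Tx^{t-1}-c^Tx^t.
\]
The \emph{state} after pivot $t$ is $\omega_t:=(B_{t+1},g_t,x^t,s^t)$. We also record the indices that still have their initial status:
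\[
U_t:=[n]\setminus(B_1\cup\dots\cup B_{t+1}),\qquad W_t:=B_1\cap\dots\cap B_t .
\]
Note that $U_{t+1}=U_t-f_{t+1}$ and $W_{t+1}=W_t-g_t$.

We compare the run with an experiment in which all bounds are drawn only once. For disjoint $U,W\subseteq[n]$, \emph{random bounds of type} $(U,W)$ are vectors $\ell,k\in\R^n$ with $\ell_U=0$ and $k_W=0$, whose other coordinates are independent samples from $\mathcal D$. A \emph{node} of these bounds is a tuple $(B,g,x,s)$, where $B$ is a basis, $g\in N$, $\oc_g(B)>0$, and
\begin{gather*}
W\subseteq B+g\subseteq[n]\setminus U,\\
Ax=b,\qquad x\ge\ell,\qquad x_N=\ell_N,\\
s\in\R c+\im(A^T),\qquad s\ge k,\qquad s_{B+g}=k_{B+g}.
\end{gather*}
For a given pair $(B,g)$, the equations determine $x$ from $\ell_N$. Since $\oc_g\neq0$, they also determine $s$ from $k_{B+g}$. Hence there are at most $n2^n$ nodes. Let $\mu_{U,W}(Z)$ be the expected number of nodes in a set $Z$.

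\begin{lemma}\label{lem:dom}
For each type $(U,W)$, let $Z_{U,W}$ be a measurable set of tuples. For every $t\ge1$,
\[
\Pr\big[\text{pivot $t$ is performed and }\omega_t\in Z_{U_t,W_t}\big]\ \le\ (t+1)^n\max_{U,W}\mu_{U,W}(Z_{U,W}).
\]
\end{lemma}

\begin{proof}
Call the sequence $(U_r,W_r)_{r\le t}$ the \emph{history}. It is determined by the time, if any, at which each index drops out of its set. So there are at most $(t+1)^n$ histories. Fix one, and let $\nu_t(Z)$ be the probability that pivot $t$ is performed, this history occurs, and $\omega_t\in Z$. It suffices to prove $\nu_t\le\mu_{U_t,W_t}$, which we do by induction. We treat the case $t=1$ at the end.

Let $(U,W)$ and $(U',W')$ be the types prescribed for times $t$ and $t+1$. For $\omega=(B,g,x,s)$, let $p(\omega)$ be the probability that one iteration from $(B,x,s)$ performs a pivot, that its entering index $f$ satisfies $(U-f,W-g)=(U',W')$, and that the new state lies in $Z$. By the induction hypothesis,
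\[
\nu_{t+1}(Z)=\int p\,d\nu_t\ \le\ \int p\,d\mu_{U,W}.
\]
We bound the last integral in three steps.

\smallskip
\textbf{Step I:} \emph{Redrawing can be omitted.}
Let $(\ell,k)$ be random bounds of type $(U,W)$. Fix $(B,g)$, and condition on $\ell_N$, on $k_{B+g}$, and on the event that $(B,g)$ gives a node. The set $B$ avoids $U$, and the set $N-g$ avoids $W$. So the coordinates of $\ell_B$ and $k_{N-g}$ are independent samples from $\mathcal D$, conditioned on $\ell_j\le x_j$ and $k_j\le s_j$, respectively. This is how the algorithm draws them. The value of $k_g$ plays no role in the iteration, since $\oc_g>0$.

Define the \emph{successor} of a node as the state produced by lines 5 and 6 with the given $(\ell,k)$, provided that $\oc$ has a negative entry. Then $\int p\,d\mu_{U,W}$ is the expected number of nodes that have a successor in $Z$ and satisfy $(U-f,W-g)=(U',W')$. Call these nodes \emph{counted}.

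\smallskip
\textbf{Step II:} \emph{Successors are nodes.}
Obtain $(\ell',k')$ from $(\ell,k)$ by replacing the zeros $\ell_j$, $j\in U\setminus U'$, and $k_j$, $j\in W\setminus W'$, with fresh samples from $\mathcal D$. These are random bounds of type $(U',W')$, and $\ell'\le\ell$, $k'\le k$.

Let $(B',g',x',s')$ be the successor of a counted node $(B,g,x,s)$. Then $B'+g'=B+f$, and this set contains $W'$ and avoids $U'$. Also $\oc_{g'}(B')=\oc_f(B)/z_{g'}>0$. The two ratio tests give
\[
x'\ge\ell,\qquad x'_{N'}=\ell_{N'},\qquad s'\ge k,\qquad s'_{B+f}=k_{B+f}.
\]
Only $\ell_f$ and $k_g$ can have been replaced, and we have $f\notin N'$ and $g\notin B+f$. So the successor is a node of $(\ell',k')$.

\smallskip
\textbf{Step III:} \emph{Almost surely, distinct nodes have distinct successors.}
Let the nodes $(B,g,x,s)$ and $(\tilde B,\tilde g,\tilde x,\tilde s)$ have entering indices $f$ and $\tilde f$ and the same successor $(B',g',x',s')$. Then $B+f=\tilde B+\tilde f$. The directions $z(B,f)$ and $z(\tilde B,\tilde f)$ lie in the one-dimensional space of kernel vectors supported on this set. Both have negative cost, so they are positive multiples of each other.

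Thus $x$ and $\tilde x$ lie on a line through $x'$ along which the coordinates $f$ and $\tilde f$ both increase. From $x_f=\ell_f\le\tilde x_f$ and $\tilde x_{\tilde f}=\ell_{\tilde f}\le x_{\tilde f}$ we get $x=\tilde x$. If $\tilde f\ne f$, then $\tilde f\in B$ and $\ell_{\tilde f}=x_{\tilde f}$. This has probability zero, because $\ell_{\tilde f}$ has a density and is independent of $\ell_N$, which determines $x$. There are finitely many choices of indices, so almost surely $\tilde f=f$ and $\tilde B=B$.

Now $s$ and $\tilde s$ lie on the line $s'+\R\,\oc(B)$, along which the coordinates $g$ and $\tilde g$ both increase. As before, $s=\tilde s$. If $\tilde g\neq g$, then $\tilde g\notin B+g$ and $k_{\tilde g}=s_{\tilde g}$. This again has probability zero. So the two nodes coincide.

\smallskip
By Steps II and III, almost surely there are no more counted nodes than nodes of $(\ell',k')$ in $Z$. Taking expectations gives $\nu_{t+1}(Z)\le\mu_{U',W'}(Z)$.

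Finally, let $t=1$. Since $x^0\ge0$ and $s^0=0$, the bounds drawn in the first iteration, completed by zeros, are random bounds of type $([n]\setminus B_1,B_1)$. The history prescribes $f_1$. Replace $\ell_{f_1}$ by a fresh sample, which gives bounds of type $(U_1,W_1)$. If the history occurs, then $\omega_1$ is a node of these bounds, as in Step II. Hence $\nu_1\le\mu_{U_1,W_1}$. \qed
\end{proof}

From now on, fix an integer $T\ge\max\{400n^4,K,\sqrt X\}$, and put
\[
\eta:=T^{-5n/K},\qquad H:=T^{8n}.
\]
Let $\Gamma(U)$ be the largest value of $|\det A_B|$ over the bases $B$ that avoid $U$. Think of the uniform numbers of all iterations as drawn in advance, and let $\xi_t$ be the minimum of $1-V_j$ over the $n$ numbers of iteration $t$.

\begin{lemma}\label{lem:good}
With probability at least $1-4/T^2$, all of the following hold.
\begin{itemize}
\item[(a)] After every pivot $t\le T$, we have $x^t\ge-1+\eta$ and $s^t\ge-1+\eta$.
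\item[(b)] After every pivot $t\le T$ with $\|x^t\|_1\le X$, we have $|\det A_{B_{t+1}}|\ge\Gamma(U_t)/H$.
\item[(c)] We have $\xi_t\ge T^{-4}$ for all $t\le T$, and $\prod_{t\le T}\xi_t\ge(16n)^{-T}$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that, for every type, every pair $(B,g)$ gives a node with a certain property with probability at most $\pi$. By Lemma~\ref{lem:dom}, one of the first $T$ states has this property with probability at most
\begin{equation}\label{eq:union}
T(T+1)^n\,n2^n\,\pi\ \le\ T^{2n+2}\pi .
\end{equation}

A node violates (a) only if one of the $2n$ bounds is below $-1+\eta$. So we can take $\pi=2n\eta^K\le T^{1-5n}$, and \eqref{eq:union} is at most $T^{-2}$.

For (b), let $B$ avoid $U$ and satisfy $|\det A_B|<\Gamma(U)/H$. Let $B^*$ attain $\Gamma(U)$, and let $N^*$ be its complement. Both $x_{N\setminus U}$ and $x_{N^*\setminus U}$ are affine coordinates on $\{x:Ax=b,\ x_U=0\}$. The determinant of the change from the first to the second is, up to sign, the minor of $\oA(B)$ with rows $B\setminus B^*$ and columns $B^*\setminus B$. Its absolute value is $|\det A_{B^*}|/|\det A_B|>H$.

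Let $x$ be the solution of $Ax=b$, $x_N=\ell_N$. The vector $x_{N\setminus U}$ has density at most $K^n$, so $x_{N^*\setminus U}$ has density at most $K^n/H$. Hence $\|x\|_1\le X$ has probability at most $\pi=(2XK)^n/H\le T^{-4n}$. Again \eqref{eq:union} is at most $T^{-2}$.

For (c), we have $\Pr[\xi_t\le r]\le nr$. So the first statement fails with probability at most $nT^{-3}\le T^{-2}$. Moreover, $\mathbb E[\xi_t^{-1/2}]\le\int_0^\infty\min\{1,n/y^2\}\,dy=2\sqrt n$. By independence and Markov's inequality, $\prod_{t\le T}\xi_t^{-1/2}$ exceeds $(4\sqrt n)^T$ with probability at most $2^{-T}\le T^{-2}$. \qed
\end{proof}

The remaining argument is deterministic. In the next three lemmas we assume that (a)--(c) hold, that $T$ pivots are performed, and that $\|x^t\|_1\le X$ for all $t\le T$.

Call a pivot $t\le T$ \emph{regular} if $f_t$ has been basic before. At most $n$ pivots are not regular, and the first pivot is one of them. So the number $q$ of regular pivots satisfies $q\ge T-n\ge T/2$. An \emph{epoch} is a maximal interval $\{t_1,\dots,t_2\}$ of regular pivots, and there are at most $n$ epochs.

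In an epoch we have $U_{t_1-1}=\dots=U_{t_2}=:U$. The bases $B_{t_1},\dots,B_{t_2+1}$ avoid $U$. By (b) and Cramer's rule, each such basis $B$ satisfies
\begin{equation}\label{eq:cond}
\Gamma(U)/H\le|\det A_B|\le\Gamma(U),\qquad |\oA_{ij}(B)|\le H\quad\text{for all } i\in B,\ j\notin U.
\end{equation}
Further, \eqref{eq:room} and (a) bound from below how far $s_{f_t}$ and $x_{g_t}$ decrease in any pivot $t\le T$:
\begin{equation}\label{eq:steps}
\alpha_t\gamma_t\ \ge\ \frac{\eta\,\xi_t}{K},\qquad
\theta_t\,\frac{|\det A_{B_{t+1}}|}{|\det A_{B_t}|}\ \ge\ \frac{\eta\,\xi_t}{K}.
\end{equation}

\begin{lemma}\label{lem:product}
The geometric mean of $\alpha_t\rho_t$ over the regular pivots is at least $e^{-1}\big(\eta/(16nK)\big)^2$.
\end{lemma}

\begin{proof}
Multiply both inequalities of \eqref{eq:steps} over all regular pivots. The determinants telescope in each epoch, and by \eqref{eq:cond} they cost a factor of at most $H$ per epoch. Using (c) and $\xi_t\le1$, we get
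\[
\prod_{t\text{ regular}}\alpha_t\rho_t\ \ge\ H^{-n}\Big(\frac{\eta}{K}\Big)^{2q}(16n)^{-2T}\ \ge\ T^{-10n^2}\Big(\frac{\eta}{16nK}\Big)^{2q}.
\]
The last step uses $(16n)^{2(T-q)}\le T^{4n}\le T^{2n^2}$. Since $T\ge400n^4$, we have $q\ge10n^2\sqrt T\ge10n^2\ln T$. Taking $q$-th roots proves the claim. \qed
\end{proof}

We now write $\alpha_t\rho_t=(\tau_t\rho_t)(\alpha_t/\tau_t)$ and bound the sum of each factor.

\begin{lemma}\label{lem:primal}
We have $\sum_{t\le T}\tau_t\rho_t\le X+T$.
\end{lemma}

\begin{proof}
Let $h_t:=-\sum_{j\in B_{t+1}}s^t_jx^t_j$, so that $h_0=0$. The vector $x^t-x^{t-1}$ is supported on $B_t+f_t=B_{t+1}+g_t$, and $s^t$ agrees with $s^{t-1}$ on $B_t$. By \eqref{eq:orth},
\[
\tau_t\rho_t=-(s^t)^T(x^t-x^{t-1})=h_t-h_{t-1}-s^t_{g_t}x^t_{g_t}+s^t_{f_t}x^{t-1}_{f_t}.
\]
The four coordinates on the right lie in $[-1,0]$, so $\tau_t\rho_t\le h_t-h_{t-1}+1$. Summing over $t$ finishes the proof, because $h_T\le\|x^T\|_1\le X$ by \eqref{eq:inv}. \qed
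\end{proof}

The total growth of $\tau$ depends on $c$. The next lemma shows that pivots occur at only few scales of $\tau$. Its proof is in the spirit of variable fixing~\cite{tardos}.

\begin{lemma}\label{lem:dual}
We have $\sum_{t\text{ regular}}\alpha_t/\tau_t\le41n^3\ln T$.
\end{lemma}

\begin{proof}
Fix an epoch $\{t_1,\dots,t_2\}$ with its set $U$, and let $t$ belong to it. By \eqref{eq:cond}, $\|z(B_t,f_t)\|_1\le nH$. The entries of $s^t$ on $B_t+f_t$ lie in $[-1,0]$, so \eqref{eq:orth} gives $\tau_t\gamma_t\le nH$. Also $\tau_t\gamma_t\ge\alpha_t\gamma_t\ge T^{-6}$, by \eqref{eq:steps}, (c), $\eta\ge1/T$ and $K\le T$. Thus
\begin{equation}\label{eq:window}
1/H\ \le\ \tau_t\gamma_t\ \le\ nH.
\end{equation}

Let $J_t:=\{f_r,g_r: t\le r\le t_2\}$ be the set of indices that still take part in a pivot of the epoch. We claim that
\begin{equation}\label{eq:claim}
t\le t'\le t_2\ \text{ and }\ J_t=J_{t'}\qquad\text{imply}\qquad\tau_{t'}\le H^5\tau_t .
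\end{equation}
For $j\notin U$ and $t'\le r\le t_2$, the update formula for reduced costs, \eqref{eq:cond} and \eqref{eq:window} give
\[
|\oc_j(B_{r+1})-\oc_j(B_r)|=\gamma_r\,|\oA_{f_rj}(B_{r+1})|\ \le\ nH^2/\tau_{t'} .
\]
Every $j\in J_{t'}$ lies in one of the bases $B_{t'},\dots,B_{t_2+1}$, where its reduced cost is zero. Hence $|\oc_j(B_{t'})|\le TnH^2/\tau_{t'}$ for all $j\in J_{t'}$.

By \eqref{eq:orth}, $-\gamma_t=\oc(B_{t'})^Tz(B_t,f_t)$. Only indices in $(B_t+f_t)\setminus B_{t'}$ contribute to this product, and they lie in $J_t=J_{t'}$. Therefore $\gamma_t\le Tn^2H^3/\tau_{t'}$. With \eqref{eq:window} this gives $\tau_{t'}\le Tn^2H^4\tau_t\le H^5\tau_t$, which proves \eqref{eq:claim}.

The sets $J_t$ are nested and non-empty, so the epoch splits into at most $n$ intervals on which $J_t$ is constant. We have $\alpha_r/\tau_r\le\min\{1,\ln(\tau_r/\tau_{r-1})\}$. By \eqref{eq:claim}, each interval contributes at most $1+5\ln H\le41n\ln T$ to the sum. There are at most $n^2$ intervals in total. \qed
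\end{proof}

We can now finish the proof of Theorem~\ref{th:fixed}. Combining Lemmas~\ref{lem:product}--\ref{lem:dual} with the inequality of arithmetic and geometric means gives
\[
\frac1e\Big(\frac{\eta}{16nK}\Big)^2\ \le\ \frac{X+T}{q}\cdot\frac{41n^3\ln T}{q}.
\]
Put $\lambda:=\ln X\ge1$. Since $q\ge T/2$ and $K=20n\lambda$, there is an absolute constant $C$ such that
\begin{equation}\label{eq:final}
T^2\ \le\ C\,n^7\lambda^2\,T^{1/(2\lambda)}\,(X+T)\ln T .
\end{equation}

Let $T_0:=n^7\lambda^3+n^{7/2}\lambda^{3/2}\sqrt X$ and write $T=uT_0$. Every integer $T$ with $u\ge400$ meets our requirements on $T$. As $T_0\le X^{11}$, we have $\ln T\le\lambda(11+\ln u)$ and $T^{1/(2\lambda)}\le e^{6}\sqrt u$. Also $n^7\lambda^3(X+T)\le(1+u)T_0^2$. So \eqref{eq:final} implies
\[
u^2\ \le\ Ce^6\sqrt u\,(1+u)(11+\ln u).
\]
This is false for all $u\ge u_0$, where $u_0\ge400$ is an absolute constant.

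Consequently, for every integer $T\ge u_0T_0$, the algorithm performs $T$ pivots without leaving $\{\|x\|_1\le X\}$ only if the event of Lemma~\ref{lem:good} fails. That has probability at most $4/T^2$. Summing over $T$ bounds the expected number of pivots by $u_0T_0+O(1)$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

We run Algorithm~\ref{alg:fixed} in phases, and rescale whenever a variable outgrows its scale. Rescaling after an unsuccessful walk appears in~\cite{kelner}, and rescaling single columns is the basis of Chubanov's algorithm~\cite{chubanov}. Theorem~\ref{th:fixed} allows any starting basis, so each of our phases can continue exactly where the previous one ended.

Let $M_j$ denote the maximum of $\eps_0/\eps$ and all values taken by $x_j$ so far. A pivot respects $(\eps,\eps_0)$ exactly when its bounds satisfy $\ell\ge-\eps M$. The complete rule is Algorithm~\ref{alg:relative}.

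\begin{algorithm}[h]
\caption{Re-perturbation pivot rule with a relative tolerance.}\label{alg:relative}
\begin{algorithmic}[1]
\REQUIRE A feasible basis $B$ of \eqref{eq:LP}, its basic solution $x$, and tolerances $\eps,\eps_0$.
\FOR{$p=1,2,\dots$}
\STATE Set $M^p:=M$, $\ell^p:=\min\{x,0\}$, $w^p:=\eps M^p/(p(p+1))$ and $X_p:=3np(p+1)/\eps$.
\STATE Write LP$(\ell^p)$ in the variables $y_j:=(x_j-\ell^p_j)/w^p_j$. Run Algorithm~\ref{alg:fixed} on it from the current basis, with $K=20n\ln X_p$.
\STATE Interrupt it as soon as $x_j>2M^p_j$ for some $j$. If it stops before that, stop.
\ENDFOR
\end{algorithmic}
\end{algorithm}

At the start of a phase we have $x_N\le0$, so $x$ is the basic feasible solution of LP$(\ell^p)$ for the current basis. In the variables $y$ this LP has the form \eqref{eq:LP}. Its feasible region is bounded, so it has an optimal solution. The change of variables preserves the signs of the reduced costs. Applying it to the current point, the reduced costs and the entering column takes $O(n)$ operations, so the rule uses only the stated resources.

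\smallskip
\emph{The tolerances are respected.}
In the variables $x$, all bounds used in phase $p$ lie between $\ell^p-w^p$ and $0$. Hence $\ell^{p+1}\ge\ell^p-w^p$. We have $\ell^1=0$, the vector $M$ never decreases, and $\sum_{p\ge1}1/(p(p+1))=1$. So all bounds used in phase $p$ are at least $-\eps M^p$.

\smallskip
\emph{There are at most $nL$ phases.}
At any moment, choose for each $j$ an iterate at which $x_j$ took its largest value so far. Let $\bar x$ be the average of these $n$ points, so that $A\bar x=b$. Each of them is at least $-\eps M$. If $M_i=\eps_0/\eps$, this gives $\bar x_i\ge-\eps_0$. Otherwise one of the points has $i$-th coordinate $M_i$, and
\begin{equation}\label{eq:average}
\bar x_i\ \ge\ \frac{M_i-(n-1)\eps M_i}{n}\ \ge\ \frac{M_i}{2n}.
\end{equation}
Thus $\bar x\ge-\eps_0$, and so $\bar x\le R$. By \eqref{eq:average},
\begin{equation}\label{eq:M}
\eps_0/\eps\ \le\ M_i\ \le\ \max\{\eps_0/\eps,\ 2nR\}\ \le\ R/\eps\qquad\text{for all } i.
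\end{equation}
Every interrupted phase doubles some $M_i$. Hence there are at most $1+n\log_2(R/\eps_0)\le nL$ phases.

\smallskip
\emph{The phases are short.}
Until phase $p$ is interrupted, we have $-1<y_j\le(2+\eps)M^p_j/w^p_j$ for all $j$, and so $\|y\|_1\le X_p$. Therefore Theorem~\ref{th:fixed} with $X=X_p$ bounds the expected length of the phase, conditioned on all earlier phases. For $p\le nL$ we have $\sqrt{X_p}=O(p\sqrt{n/\eps})$ and $\ln X_p=O(\log(nL/\eps))$. The expected total is thus at most
\[
\sum_{p\le nL}O\Big(\Big(n^7+\frac{n^4p}{\sqrt\eps}\Big)\log^3\frac{nL}{\eps}\Big)
=O\Big(\Big(n^8L+\frac{n^6L^2}{\sqrt\eps}\Big)\log^3\frac{nL}{\eps}\Big).
\]
The last phase is not interrupted, so it ends with $\oc\ge0$. \qed

\section{Exploiting the re-perturbation rule for exact solutions}\label{sec:general}

The final point of Algorithm~\ref{alg:relative} is optimal for shifted bounds. We first relate it to the original LP.

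\begin{corollary}\label{cor:gap}
In the setting of Theorem~\ref{th:main}, let $x^0$ be the initial vertex. An explicit convex combination $\hat x$ of at most $n+1$ iterates satisfies $A\hat x=b$, $\hat x\ge-\eps_0$ and
\[
c^T\hat x-\OPT\ \le\ 2n\eps\,(c^Tx^0-\OPT).
\]
\end{corollary}

\begin{proof}
Let $x$ be the final point, let $\bar x$ be the average from the previous proof at the end of the run, and put $\hat x:=(x+2n\eps\bar x)/(1+2n\eps)$. If $M_i>\eps_0/\eps$, then $x_i\ge-\eps M_i$ and \eqref{eq:average} give $\hat x_i\ge0$. Otherwise every iterate has $i$-th coordinate at least $-\eps_0$.

For an optimal solution $x^\star$ of \eqref{eq:LP}, the final basis gives $c^T(x^\star-x)=\oc_N^T(x^\star_N-x_N)\ge0$. So $c^Tx\le\OPT$. The objective never increases, so $c^T\bar x\le c^Tx^0$. The claimed inequality follows. \qed
\end{proof}

For the next three statements, let $A$ and $b$ be integral. As in~\cite{ks}, let $\Delta_A$ be the largest absolute value of a subdeterminant of $A$, and let $\Delta$ be the largest coordinate of a basic feasible solution. Cramer's rule gives $\Delta\le\Delta_A\|b\|_1$. Wherever these numbers are used to set parameters, they may be replaced throughout by upper bounds. We write $x^B$ for the basic solution of \eqref{eq:LP} with basis $B$.

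\begin{lemma}\label{lem:round}
Let $\eps_0\le1/(2n\Delta_A)$. Let $B$ be a basis, and let $x$ satisfy $Ax=b$, $x\ge-\eps_0$ and $x_N\le0$. Then $B$ is feasible for \eqref{eq:LP}, and $\|x-x^B\|_\infty\le n\Delta_A\eps_0\le1/2$.
\end{lemma}

\begin{proof}
For $i\in B$ we have $x^B_i=x_i+\sum_{j\in N}\oA_{ij}x_j$. With $D:=|\det A_B|$, we have $1\le D\le\Delta_A$ and $D|\oA_{ij}|\le\Delta_A$. This gives the bound on the distance. It also shows that the integer $Dx^B_i$ is at least $-n\Delta_A\eps_0\ge-1/2$, and hence non-negative. \qed
\end{proof}

\begin{corollary}\label{cor:exact}
Let $A$, $b$ and $c\ne0$ be integral, let the feasible region of \eqref{eq:LP} be bounded, and let a feasible basis be given. Repeating Algorithm~\ref{alg:relative}, with a rounding to a vertex after each run, finds an optimal vertex of \eqref{eq:LP}. The expected number of pivots and operations is polynomial in the input size.
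\end{corollary}

\begin{proof}
Take $\eps:=1/(8n)$ and $\eps_0:=1/(4n\Delta_A^3\|c\|_1)$. By Lemma~\ref{lem:round}, we can use $R=\Delta+1$, so $L$ is polynomial in the input size.

After a run, move from the point $\hat x$ of Corollary~\ref{cor:gap} to a vertex of $\{x: Ax=b,\ x\ge-\eps_0\}$ without increasing the objective. This takes at most $n$ standard purification steps, each of which makes one more bound tight. By Lemma~\ref{lem:round}, a basis $B$ of this vertex is feasible for \eqref{eq:LP}, and
\[
c^Tx^B-\OPT\ \le\ \frac14\,(c^Tx^0-\OPT)+\frac{1}{4\Delta_A^2}.
\]
Start the next run from $B$. The optimality gap of a vertex is either zero or at least $1/\Delta_A^2$. So each round at least halves a positive gap, and a zero gap stays zero. The initial gap is at most $\|c\|_1\Delta$, so polynomially many rounds suffice. \qed
\end{proof}

With a sufficiently small fixed tolerance, the shifts only serve to break ties. The rule is then a pivot rule for the exact simplex algorithm. Below, $\tilde O$ hides polylogarithmic factors.

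\begin{theorem}\label{th:exact}
Let $A$ and $b$ be integral, let $c\in\R^n$, and assume that \eqref{eq:LP} has an optimal solution. Given $\Delta_A$ and $\Delta$, a randomized pivot rule reaches an optimal basis from any feasible basis after
\[
\tilde O\Big(n^7+n^{9/2}\sqrt{\Delta_A(\Delta+1)}\Big)
\]
exact simplex pivots in expectation, degenerate ones included. It uses no guide and adds $O(n)$ operations to each pivot.
\end{theorem}

\begin{proof}
Let $\eps_0:=1/(2n\Delta_A)$ and $X:=n(\Delta+1)/\eps_0$. Run Algorithm~\ref{alg:fixed} in the variables $x/\eps_0$, with $K=20n\ln X$. By Lemma~\ref{lem:round}, every visited basis is feasible for \eqref{eq:LP}, and $\|x/\eps_0\|_1\le X$ throughout.

In each exchange we have $\oc_f<0$ and $\oA_{gf}>0$. Since the new basis is feasible, $g$ attains the minimum in the ratio test of \eqref{eq:LP}. So the exchange is an exact simplex pivot. The last basis is feasible and has $\oc\ge0$, and Theorem~\ref{th:fixed} gives the bound. \qed
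\end{proof}

In terms of $b$, the bound is $\tilde O(n^7+n^{9/2}\Delta_A\sqrt{\|b\|_1+1})$. The corresponding bound in~\cite{ks} is $\tilde O(n^3\Delta_A^2\|b\|_1)$, which has a better dependence on $n$ but needs an optimal solution in advance. Bounds that are polynomial in $n$ and $\Delta_A$ and independent of $b$ are known for walks that need not be monotone; see~\cite{dh}.

\subsection{Application to combinatorial LPs}

\paragraph{(a) Relaxations of $0/1$ programs.}
Consider $\min\{c^Tx: Gx\le h,\ 0\le x\le1\}$ with arbitrary real data. Scale the rows of $G$ to unit $1$-norm, and discard those with $h_i>1$, which are redundant. Add slack variables, and let $n$ be the total number of variables. If all of them are at least $-\eps_0\ge-1$, then all have absolute value at most $3$. So Theorem~\ref{th:fixed} applies with $X=3n/\eps_0$. From any feasible basis, $\tilde O(n^7+n^4/\sqrt{\eps_0})$ pivots in expectation reach a basis that is optimal for bounds shifted by at most $\eps_0$. No relative tolerance is needed here.

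\paragraph{(b) Totally unimodular LPs with small right-hand sides.}
If $A$ is totally unimodular and $b$ is integral and polynomially bounded, then the bound of Theorem~\ref{th:exact} is polynomial in $n$. This covers the bipartite matching, covering and stable set LPs and the flow LPs with bounded capacities treated in~\cite{ks}, now without a precomputed optimum.

\section{Final Remarks}

The dependence on $\eps$ is what separates Theorem~\ref{th:main} from the exact problem. For integral $A$ and $b$, take $\eps_0=1/(2n\Delta_A)$ and $\eps=\eps_0/(2nR)$. By \eqref{eq:M} and Lemma~\ref{lem:round}, all pivots are then exact. So a bound polynomial in $\log(1/\eps)$ would give a polynomial pivot rule for the exact simplex algorithm on polytopes. It would also bound their monotone diameter by a polynomial in the input size.

The question in~\cite{ks} concerns a single perturbation of the right-hand side. Our proof uses the redrawing in an essential way, through \eqref{eq:steps}, and it gives no bound on paths in one fixed perturbed polytope. It would be interesting to know how rarely the bounds can be redrawn. We also do not know whether the dependence on $L$ can be removed.

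Finally, we have not optimized the exponents, analyzed the rule in finite precision, or tested it computationally. An iteration adds only $n$ random numbers and one ratio test on the reduced costs, so the rule could be tried in any solver that already shifts bounds.

\begin{thebibliography}{99}

\bibitem{book} Bach, E., Black, A.E., Huiberts, S., Kafer, S.: Beyond smoothed analysis: analyzing the simplex method by the book. arXiv:2510.21613 (2025)

\bibitem{zigzag} Bierkens, J., Fearnhead, P., Roberts, G.: The zig-zag process and super-efficient sampling for Bayesian analysis of big data. Ann. Statist. \textbf{47}, 1288--1320 (2019)

\bibitem{bks} Black, A.E., Kafer, S., Sanit\`a, L.: Escaping degeneracy by following shadow edges. arXiv:2610.12130 (2026)

\bibitem{chubanov} Chubanov, S.: A polynomial projection algorithm for linear feasibility problems. Math. Program. \textbf{153}, 687--713 (2015)

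\bibitem{dh} Dadush, D., H\"ahnle, N.: On the shadow simplex method for curved polyhedra. Discrete Comput. Geom. \textbf{56}, 882--909 (2016)

\bibitem{dantzig} Dantzig, G.B.: Maximization of a linear function of variables subject to linear inequalities. In: Activity Analysis of Production and Allocation, pp. 339--347. Wiley (1951)

\bibitem{gs} Gass, S., Saaty, T.: The computational algorithm for the parametric objective function. Naval Res. Logist. Quart. \textbf{2}, 39--45 (1955)

\bibitem{expand} Gill, P.E., Murray, W., Saunders, M.A., Wright, M.H.: A practical anti-cycling procedure for linearly constrained optimization. Math. Program. \textbf{45}, 437--474 (1989)

\bibitem{hallmckinnon} Hall, J.A.J., McKinnon, K.I.M.: The simplest examples where the simplex method cycles and conditions where EXPAND fails to prevent cycling. Math. Program. \textbf{100}, 133--150 (2004)

\bibitem{harris} Harris, P.M.J.: Pivot selection methods of the Devex LP code. Math. Program. \textbf{5}, 1--28 (1973)

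\bibitem{kelner} Kelner, J.A., Spielman, D.A.: A randomized polynomial-time simplex algorithm for linear programming. In: STOC 2006, pp. 51--60 (2006)

\bibitem{km} Kitahara, T., Mizuno, S.: A bound for the number of different basic solutions generated by the simplex method. Math. Program. \textbf{137}, 579--586 (2013)

\bibitem{kleeminty} Klee, V., Minty, G.J.: How good is the simplex algorithm? In: Inequalities III, pp. 159--175. Academic Press (1972)

\bibitem{ks} Kukharenko, K., Sanit\`a, L.: On the number of degenerate simplex pivots. Math. Program. \textbf{216}, 757--791 (2026). arXiv:2311.15799

\bibitem{sanita} Sanit\`a, L.: Polynomial sequences of Simplex pivots on 0/1-polytopes. arXiv:2611.26830 (2026)

\bibitem{st} Spielman, D.A., Teng, S.H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM \textbf{51}, 385--463 (2004)

\bibitem{tardos} Tardos, \'E.: A strongly polynomial algorithm to solve combinatorial linear programs. Oper. Res. \textbf{34}, 250--256 (1986)

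\end{thebibliography}

\end{document}
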